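# Truncating Gompertz–Makeham with a Uniform Distribution: Loss of the Root-$n$ Rate at the Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durations are observed only if they end within a given calendar period, birth dates are Uniform, and the size $n$ of the latent sample is unknown. In this design an Exponential hazard $\theta$ can be estimated at the rate $n^{-1/2}$. We determine what remains of that rate when the hazard is a constant plus at most $k$ Gompertz terms, with non-negative weights and ageing rates in $[0,\Gamma]$, all parameters being bounded. If the data are in fact Exponential, the shortest confidence intervals that are valid over this class have expected length of order $n^{-1/(2r)}$, where $r=1+\min\{k,\lfloor\Gamma/\theta\rfloor\}$. For the Gompertz–Makeham law with $\Gamma\ge\theta$ this is $n^{-1/4}$. For finite $k$, the order is $n^{-1/2}$ at every non-constant hazard, and the minimax rate is that of the smallest admissible $\theta$. Knowing $n$ would restore the rate $n^{-1/2}$. For $k=\infty$ the hazard is still identified, but minus the logarithm of the minimax risk is only of order $\log n/\log\log n$. A finite-sample version of the lower bound is evaluated for three published applications.

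## 1 Introduction

Many registers record events but not the units at risk. A court lists insolvencies without listing the solvent companies, and a file of death certificates says nothing about the survivors. A hazard must then be inferred from the ages at the event alone, and a model has to stand in for the missing denominator.

Weißbach and Wied (2022) do this for Exponential durations. In their design, $n$ latent units are born uniformly over $G$ years, and a unit is recorded if it dies in the following $s$ years. They treat $n$ as a parameter, prove root-$n$ asymptotic normality of the estimated hazard, and find that truncation raises the standard error only moderately. We ask how far the Exponential assumption can be relaxed before this conclusion fails.

The classical relaxation is the law of Makeham (1860), with hazard $a+be^{\gamma x}$. More generally, several competing causes may each contribute a Gompertz term $be^{\gamma x}$. We show that one such term already destroys the root-$n$ rate, if its ageing rate $\gamma$ may be as large as the constant hazard.

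The reason is short. A density $f$ with survival function $S$ cannot be told from $f/(1-c)$ on the observable ages, because the unknown $n$ absorbs the factor. The hazard belonging to $f/(1-c)$ is
$$
\lambda_c=\frac{f}{S-c}. \tag{1}
$$
For the Exponential and small $c$, this is the geometric series $\theta+\theta ce^{\theta x}+\theta c^2e^{2\theta x}+\cdots$. Each term after the first is a Gompertz term. A model that accommodates $r-1$ of them can change the hazard by order $c$, while the distribution of an observation changes only by order $c^r$. Most of our work goes into showing that nothing worse can happen when the number of terms is bounded.

That right-truncated data determine a density only up to a factor is well known (Lagakos et al., 1988). Kalbfleisch and Lawless (1989) point out that parametric models may determine the factor poorly. Parametric inference under double truncation is studied by Efron and Petrosian (1999) and Emura et al. (2017), and Goldstein et al. (2023) fit the Gompertz law to deaths without denominators. The design of Weißbach and Wied has been extended to non-uniform births (Weißbach and Dörre, 2022), to dependent truncation (Toparkus and Weißbach, 2025) and to censoring (Sieg et al., 2025). Patricio (2026) tests for Makeham's constant when exposures are known. In a different sampling model, Berchenko (2026) shows that a nuisance parameter can change the detection rate for a population size.

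Rates $n^{-1/(2r)}$ are familiar from singular information matrices (Rotnitzky et al., 2000) and from finite mixtures (Chen, 1995; Heinrich and Kahn, 2018). From the mixture literature we borrow the device of a non-negative polynomial that vanishes at the atoms (Lindsay, 1989; Wu and Yang, 2020). Two-point lower bounds for confidence intervals are as in Low (1997). We are not aware of earlier work on the singularity above, or on minimax rates for Gompertz–Makeham hazards without denominators.

Section 2 states the rates and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 evaluates them for the applications of Weißbach and Wied.

## 2 Model and Results

### 2.1 Sample Selection

Unit $j=1,\dots,n$ has a duration $\widetilde X_j$ and an age $\widetilde T_j$ at the start of the study. Fix $\varepsilon\in\,]0,1[$, finite $\Gamma,G,s>0$ and $k\in\{1,2,\dots,\infty\}$.

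**(A1)** $\mathcal H_k$ is the class of hazards
$$
\lambda(x)=a+\int_{]0,\Gamma]}e^{\gamma x}\,\mu(d\gamma),\qquad a\ge\varepsilon,\quad \lambda(0)\le1/\varepsilon .
$$
Here $\mu$ is a non-negative measure. It has at most $k$ support points if $k<\infty$ and is arbitrary if $k=\infty$.

**(A2)** $\widetilde X_j$ has a hazard $\lambda\in\mathcal H_k$, and $\widetilde T_j$ is Uniform on $[0,G]$.

**(A3)** All $\widetilde X_j$ and $\widetilde T_j$ are independent.

**(A4)** A unit is observed if $(\widetilde X_j,\widetilde T_j)$ lies in $D:=\{(x,t):0<t\le x\le t+s,\ t\le G\}$. The constants $G$ and $s$ are known, and $n$ is not.

The constant members of $\mathcal H_k$ are the $\theta\in[\varepsilon,1/\varepsilon]$, which is the model of Weißbach and Wied. The class $\mathcal H_1$ is Gompertz–Makeham.

Write $\Lambda(x):=\int_0^x\lambda$, $S:=e^{-\Lambda}$ and $f:=\lambda S$, and let $\alpha=\alpha_\lambda$ be the probability of $D$. Quantities belonging to a second hazard $\bar\lambda$ carry a bar. The number $M$ of observations is Binomial$(n,\alpha)$. Given $M$, the observations $(X_i,T_i)$ are independent with density $f(x)/(G\alpha)$ on $D$. We make no Poisson approximation.

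The largest observable age is $L:=G+s$, and $\|\cdot\|$ is the supremum norm on $[0,L]$. In this norm $\mathcal H_k$ is compact, being the continuous image of the weakly compact set of measures $a\delta_0+\mu$. The letter $C$ denotes large constants that depend only on $\varepsilon,\Gamma,k,G,s$. In statements about a fixed hazard, age or confidence level, $C$ may depend on these as well.

**Definition 1.** For $\theta\in[\varepsilon,1/\varepsilon]$ let
$$
r(\theta):=1+\min\{k,\lfloor\Gamma/\theta\rfloor\}.
$$

### 2.2 Estimator and Confidence Interval

A part of the data suffices to attain all rates. Put $x_1:=\min\{G,s\}$, $x_0:=x_1/2$ and $I:=[x_0,x_1]$. Every unit with $0<\widetilde T_j\le x_0$ and $\widetilde X_j\in I$ is observed. The number $M_0$ of these units is Binomial$(n,x_0A/G)$, where $A:=S(x_0)-S(x_1)\ge1/C$. Given $M_0$, their durations are independent with CDF
$$
K_\lambda(x):=\frac{S(x_0)-S(x)}{A},\qquad x\in I .
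$$

Let $\hat K$ be their empirical CDF, and let $\hat\lambda$ be a measurable minimiser of $\sup_I|\hat K-K_\lambda|$ over $\mathcal H_k$. For $\beta\in\,]0,1/2[$ put
$$
\hat t:=\sqrt{\frac{\log(2/\beta)}{2M_0}},\qquad
\hat{\mathcal C}:=\Big\{\lambda\in\mathcal H_k:\ \sup_I|\hat K-K_\lambda|\le\hat t\Big\}.
$$
If $M_0=0$, take $\hat K:=0$ and $\hat t:=1$. Let $\hat J(x)$ be the smallest interval containing $\{\lambda(x):\lambda\in\hat{\mathcal C}\}$.

For the true $\lambda$, let $Z:=\sup_I|\hat K-K_\lambda|$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $P\{Z>t\mid M_0\}\le2e^{-2M_0t^2}$ (Massart, 1990). Together with $E(M_0+1)^{-1}\le C/n$, it gives
$$
P_{n,\lambda}\{\lambda\in\hat{\mathcal C}\}\ge1-\beta,\qquad E_{n,\lambda}Z\le Cn^{-1/2},\qquad E_{n,\lambda}\hat t\le Cn^{-1/2} \tag{2}
$$
for all $n\ge1$ and $\lambda\in\mathcal H_k$.

It remains to pass from $K_\lambda$ to $\lambda$. Put $d(\lambda,\bar\lambda):=\sup_I|K_\lambda-K_{\bar\lambda}|$. The following lemma is proved in Appendix A.

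**Lemma 1.** *Let $\lambda,\bar\lambda\in\mathcal H_k$.*

*(i) If $k<\infty$, then $\|\lambda-\bar\lambda\|\le C\,d(\lambda,\bar\lambda)^{1/r(\varepsilon)}$.*

*(ii) If $k\le\infty$ and $\theta\in[\varepsilon,1/\varepsilon]$ is fixed, then $\|\lambda-\theta\|\le C\,d(\lambda,\theta)^{1/r(\theta)}$.*

*(iii) If $k<\infty$ and $\lambda_0\in\mathcal H_k$ is fixed and not constant, then $\|\lambda-\lambda_0\|\le C\,d(\lambda,\lambda_0)$.*

*(iv) If $k=\infty$, $0<d\le1/C$ and $d(\lambda,\bar\lambda)\le d$, then*
$$
\|\lambda-\bar\lambda\|\le\exp\Big(-\frac{\log(1/d)}{C\log\log(1/d)}\Big).
$$

Call an interval $J$, computed from the data, *honest* for $\lambda(x)$ if
$$
\liminf_{n\to\infty}\ \inf_{\lambda\in\mathcal H_k}P_{n,\lambda}\{\lambda(x)\in J\}\ge1-\beta .
$$
By (2), $\hat J(x)$ is honest. Its coverage even holds for every $n$, and simultaneously in $x$. The first theorem gives the optimal length at a given true hazard.

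**Theorem 1.** *Assume (A1)–(A4), let $x\in[0,L]$, and consider either of the following cases.*

*(a) $k\le\infty$, $\lambda_0\equiv\theta\in[\varepsilon,1/\varepsilon[$ and $r:=r(\theta)$.*

*(b) $k<\infty$, $\lambda_0\in\mathcal H_k$ is not constant and $r:=1$.*

*Then every honest interval $J$ for $\lambda(x)$ satisfies*
$$
\liminf_{n\to\infty}\ n^{1/(2r)}E_{n,\lambda_0}|J|>0,
$$
*and $E_{n,\lambda_0}|\hat J(x)|\le Cn^{-1/(2r)}$.*

Thus $\hat J(x)$ has the optimal order in both cases without knowing which one applies. Part (a) includes the nonparametric class $\mathcal H_\infty$, where the exponent changes each time $\Gamma/\theta$ passes an integer.

For the worst case over the class, define
$$
R(\nu):=\inf_{\check\lambda}\ \sup_{n\ge\nu}\ \sup_{\lambda\in\mathcal H_k}E_{n,\lambda}|\check\lambda(x)-\lambda(x)|,
$$
where the infimum is over all estimators based on the $M$ observed pairs.

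**Theorem 2.** *Assume (A1)–(A4), let $x\in[0,L]$ and let $\nu$ be sufficiently large.*

*(a) If $k<\infty$, then*
$$
C^{-1}\nu^{-1/(2r(\varepsilon))}\le R(\nu)\le C\nu^{-1/(2r(\varepsilon))}.
$$

*(b) If $k=\infty$, then*
$$
\exp\Big(-\frac{C\log\nu}{\log\log\nu}\Big)\le R(\nu)\le\exp\Big(-\frac{\log\nu}{C\log\log\nu}\Big).
$$

*The estimator $\hat\lambda$ attains the upper bounds, even for the loss $\|\hat\lambda-\lambda\|$. If $k=\infty$ or $r(\varepsilon)\ge2$, the same two-sided bounds hold for estimating $n$ with the loss $|\check n/n-1|$.*

**Proof of the upper bounds in Theorems 1 and 2.** If $\lambda_0$ is true, every $\lambda\in\hat{\mathcal C}$ has $d(\lambda,\lambda_0)\le\hat t+Z$. Lemma 1(ii) or (iii) gives $|\hat J(x)|\le C(\hat t+Z)^{1/r}$. Now apply Jensen's inequality and (2).

If $\lambda$ is true, then $d(\hat\lambda,\lambda)\le2Z$. For $k<\infty$, use Lemma 1(i) in the same way. For $k=\infty$, use Lemma 1(iv) with $d=n^{-1/4}$. The event $2Z>d$ has probability at most $Cn^{-1/4}$, and the loss is bounded.

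Finally, $\alpha_\lambda$ is bounded away from zero and is Lipschitz in $\|\cdot\|$. Hence $\hat n:=M/\alpha_{\hat\lambda}$ satisfies $|\hat n/n-1|\le C|M/n-\alpha_\lambda|+C\|\hat\lambda-\lambda\|$. The first term has expectation at most $Cn^{-1/2}$. ∎

The ageing rate of a Gompertz term with weight zero is not identified even from complete data. One might suspect this familiar irregularity of causing the slow rates. The next result, proved in Appendix C, shows that for finite $k$ they disappear once the denominator is supplied.

**Theorem 3.** *Assume (A1)–(A4) with $k<\infty$, except that $n$ is known. Then some estimator satisfies $\sup_{\lambda\in\mathcal H_k}E_{n,\lambda}\|\check\lambda-\lambda\|\le Cn^{-1/2}$.*

## 3 Approximating One Likelihood by Another

We need pairs of hazards that produce nearly the same data. The count $M$ is matched exactly by drawing the latent size at random under one of the two hazards. For $\lambda,\bar\lambda\in\mathcal H_\infty$ put
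$$
h:=\log(\bar f/f),\qquad \Delta:=\max_{[0,L]}h-\min_{[0,L]}h .
$$

**Lemma 2.** *Suppose $h\ge0$ on $[0,L]$, so that $\bar\alpha\ge\alpha$. Let $\bar P$ be the distribution of the data when $N\sim\mathrm{Binomial}(n,\alpha/\bar\alpha)$ latent units have the hazard $\bar\lambda$. Then the total variation distance satisfies*
$$
\mathrm{TV}(P_{n,\lambda},\bar P)\le\tfrac14\Delta\sqrt{n\alpha}.
$$

**Proof.** Under both distributions, $M$ is Binomial$(n,\alpha)$. Given $M$, the observations are independent, and the likelihood ratio of one observation is $e^{h(X_1)}/E_\lambda e^{h(X_1)}$. The Kullback–Leibler divergence is therefore
$$
n\alpha\,\big\{\log E_\lambda e^{h(X_1)}-E_\lambda h(X_1)\big\}.
$$
By Hoeffding's lemma this is at most $n\alpha\Delta^2/8$. Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, completes the proof. ∎

**Lemma 3.** *In each of the following cases there are $\lambda,\bar\lambda\in\mathcal H_k$ with*
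$$
\bar\lambda-\lambda\ge\varepsilon c/2\quad\text{and}\quad c/2\le h\le2c\qquad\text{on }[0,L], \tag{3}
$$
*and with $\Delta$ bounded as stated.*

*(i) Let $\theta\in[\varepsilon,1/\varepsilon[$ have $r:=r(\theta)\ge2$, and let $c>0$ be sufficiently small. Then one can take $\lambda\equiv\theta$ and $\Delta\le Cc^r$.*

*(ii) Let $k=\infty$, let $p$ be a sufficiently large integer and $c:=e^{-(4+1/\Gamma)p}$. Then one can take $\Delta\le(C/p)^p$.*

**Proof.** For (i), put $z:=ce^{\theta x}$ and $\bar\lambda:=\theta(1+z+\dots+z^{r-1})$. This hazard has $r-1\le k$ Gompertz terms, with ageing rates at most $(r-1)\theta\le\Gamma$. It therefore belongs to $\mathcal H_k$ for small $c$, and $\bar\lambda-\theta\ge\theta c$.

Since $\bar\Lambda(x)=\theta x+\sum_{j=1}^{r-1}(z^j-c^j)/j$, we obtain
$$
h=\log\frac{1-z^r}{1-z}-\sum_{j=1}^{r-1}\frac{z^j-c^j}{j}
=\sum_{j=1}^{r-1}\frac{c^j}{j}+\log(1-z^r)+\sum_{j\ge r}\frac{z^j}{j}.
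$$
The first sum on the right is free of $x$ and equals $c+O(c^2)$. The rest is $O(c^r)$, uniformly on $[0,L]$.

Part (ii) is proved in Appendix B. ∎

**Proof of the lower bounds in Theorems 1 and 2.** For a pair satisfying (3) we have $e^{-2c}\le\alpha/\bar\alpha\le e^{-c/2}$. For small $c$, the Binomial variable $n-N$ thus has its mean between $nc/3$ and $2nc$. If $c\to0$ and $nc\to\infty$, Chebyshev's inequality gives
$$
P\{n/2\le N\le n(1-c/4)\}\to1. \tag{4}
$$

We use three constructions, in which $\eta>0$ is a small constant.

1. For $\lambda\equiv\theta$ with $r=r(\theta)\ge2$, take Lemma 3(i) with $c=\eta n^{-1/(2r)}$. Lemma 2 gives $\mathrm{TV}\le C\eta^r$.

2. For $k=\infty$, take Lemma 3(ii) with $p=\lceil\log n/\log\log n\rceil$. Then $\Delta\le n^{-1+o(1)}$, so that $\mathrm{TV}\to0$, while $c\ge\exp(-C\log n/\log\log n)$.

3. For any fixed $\lambda\in\mathcal H_k$, choose $\theta'\in[\varepsilon,1/\varepsilon]$ different from $\lambda(x)$. Put $\bar\lambda:=(1-c)\lambda+c\theta'\in\mathcal H_k$ with $c=\eta n^{-1/2}$, and let $N:=n$. The data are almost surely a function of the latent sample censored at age $L$. For that sample the Kullback–Leibler divergence is
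$$
n\int_0^LS\,\{\lambda\log(\lambda/\bar\lambda)-\lambda+\bar\lambda\}\le Cnc^2 .
$$
Hence $\mathrm{TV}\le C\eta$.

In each construction $g:=|\bar\lambda(x)-\lambda(x)|\ge c/C$, and $N\ge n/2$ with probability tending to one.

For Theorem 1, take $\lambda=\lambda_0$. Use construction 1 if $r\ge2$ and construction 3 if $r=1$, with $\eta$ so small that $\mathrm{TV}\le(1-2\beta)/2$. Conditioning on $N$ shows that an honest $J$ has $\bar P\{\bar\lambda(x)\in J\}\ge1-\beta-o(1)$. Therefore
$$
P_{n,\lambda}\{\lambda(x)\in J,\ \bar\lambda(x)\in J\}\ge1-2\beta-\mathrm{TV}-o(1), \tag{5}
$$
and on this event $|J|\ge g$.

For Theorem 2, take $n=2\nu$. If $k=\infty$, use construction 2. Otherwise take $\lambda\equiv\varepsilon$, with construction 1 if $r(\varepsilon)\ge2$ and construction 3 if $r(\varepsilon)=1$. Arrange that $\mathrm{TV}\le1/2$.

Given an estimator, let $B:=\{|\check\lambda(x)-\lambda(x)|\ge g/2\}$. Its maximal risk is at least $(g/2)P_{n,\lambda}(B)$. It is also at least $(g/2)\,[\bar P(B^c)-P\{N<\nu\}]$. Averaging the two bounds gives
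$$
R(\nu)\ge(g/4)\,(1-\mathrm{TV}-o(1)).
$$

For the estimation of $n$, only constructions 1 and 2 occur. Use $B:=\{\check n\le n(1-c/8)\}$. On $B$ we have $|\check n/n-1|\ge c/8$. On the intersection of $B^c$ with the event in (4) we have $|\check n/N-1|\ge c/8$. The same averaging applies. ∎

## 4 Three Empirical Applications

Lemma 2 is not asymptotic, so it can be evaluated for real designs. We take the insolvency, divorce and dementia applications of Weißbach and Wied (2022, Table 2). Their estimate serves as the true $\theta$, and their observed count $m$ as $n\alpha$. Only these published summaries are used.

For finite samples it pays to match (1) at the middle age. For $z\in\,]0,1[$ consider the Gompertz–Makeham hazard
$$
\bar\lambda(x):=\theta\,\frac{1+v}{1-z^2},\qquad v:=ze^{\gamma(x-L/2)},\qquad\gamma:=\theta\,\frac{1+z}{1-z}.
$$
Compared with $\lambda\equiv\theta$, it has
$$
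h'=\frac{\bar\lambda'}{\bar\lambda}-\bar\lambda+\theta
=\gamma\Big\{\frac v{1+v}-\frac{v+z^2}{(1+z)^2}\Big\}
=-\frac{\gamma(v-z)^2}{(1+v)(1+z)^2}.
$$
So $h$ decreases, and with $U:=\gamma L/2$,
$$
\Delta=\frac{2z\sinh U+2z^2U}{(1+z)^2}-\log\frac{1+ze^{U}}{1+ze^{-U}} .
$$
The condition $h\ge0$ of Lemma 2 holds if $h(0)=\log(\bar\lambda(0)/\theta)$ is at least $\Delta$.

**Table 1.** Gompertz–Makeham hazards that are hard to tell from the fitted Exponential.

| | insolvency | divorce | dementia |
|---|---|---|---|
| $G$, $s$ (years) | 24, 3 | 25, 1 | 55, 9 |
| $m$ | 55,279 | 327 | 35,929 |
| $\theta$ | 0.08 | 0.066 | 0.0055 |
| $z$ | 0.065 | 0.25 | 0.5 |
| $\gamma$ | 0.091 | 0.11 | 0.0165 |
| $h(0)$ | 0.023 | 0.123 | 0.546 |
| $\Delta$ | 0.0065 | 0.0876 | 0.0075 |
| upper bound on TV | 0.39 | 0.40 | 0.36 |
| $\bar\lambda(L/2)/\theta-1$ | 7% | 33% | 100% |
| $\bar\lambda(L)/\theta-1$ | 23% | 118% | 146% |
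| length of the Exponential 95% Wald interval, relative to $\theta$ | 3% | 49% | 21% |

Suppose an interval has 95% coverage for every $n$ over a class containing both hazards. Then (5) holds without the $o(1)$ term. On Exponential data, the interval therefore contains both $\theta$ and $\bar\lambda(x)$ with probability at least one half. In the dementia design, an interval for the hazard at the middle age must cover all of $[\theta,2\theta]$ at least half of the time, despite almost 36,000 observations.

## 5 Discussion

At an Exponential hazard $\theta<1/\varepsilon$, root-$n$ confidence intervals survive the enlargement to $\mathcal H_k$ exactly when $\Gamma<\theta$. This means that every admissible ageing term must need longer than one life expectancy $1/\theta$ to grow by the factor $e$. For rare events this is hard to defend.

The lower bounds hold although births are known to be Uniform. They carry over to every class containing $\mathcal H_k$, such as Gompertz–Makeham with frailty or with an infant mortality term. The upper bounds for the hazard in Theorems 1 and 2 do not use uniformity. They hold for an unknown birth distribution on $]0,G]$, provided that $P\{\widetilde T_j\le x_0\}$ is bounded away from zero.

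Our results concern rates. The estimator discards much of the data and is not meant to have good constants. The constant in the exponent of Theorem 2(b) remains open, as do upper bounds for classes with decreasing components.

## Appendix A: Proof of Lemma 1

Let $\lambda,\bar\lambda\in\mathcal H_k$ and $d(\lambda,\bar\lambda)\le d\le1$. In parts (i)–(iii) take $d=d(\lambda,\bar\lambda)$.

**Step 1: The two hazards are nearly related by (1).** Interchanging them if necessary, assume $\bar S(x_1)/\bar A\le S(x_1)/A$. Then
$$
c:=S(x_1)-A\bar S(x_1)/\bar A\ \ge0 .
$$
On $I$ we have $S/A=S(x_1)/A+1-K_\lambda$, and likewise for $\bar\lambda$. It follows that
$$
(A/\bar A)\,\bar S=S-c+A\,(K_\lambda-K_{\bar\lambda}).
$$
Both $(A/\bar A)\bar S$ and $S-c$ are at least $A\bar S(x_1)/\bar A\ge1/C$ on $I$. In particular $ce^{\Lambda}\le1-1/C$ there. Taking logarithms, with the bounded constant $\kappa:=\log(A/\bar A)$, gives
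$$
\bar\Lambda-\Lambda-\kappa=\sum_{j\ge1}\frac{c^j}{j}e^{j\Lambda}+\rho\quad\text{on }I,\qquad\sup_I|\rho|\le Cd. \tag{6}
$$
Write $F:=\bar\Lambda-\Lambda-\kappa$ and $\delta:=\sup_I|F|$. By (6),
$$
\delta\le C(c+d). \tag{7}
$$

**Step 2: From $\delta$ to the hazards.** We show that
$$
\|\bar\lambda-\lambda\|\le C\delta\qquad\text{if }k<\infty\text{ or if one of the two hazards is constant}, \tag{8}
$$
and that, for some $\omega>0$ depending only on $G$ and $s$,
$$
\|\bar\lambda-\lambda\|\le C\delta^{\omega}\qquad\text{in all cases}. \tag{9}
$$

If $k<\infty$, then $F$ solves a linear differential equation of order $2k+2$ with constant coefficients and characteristic roots in $[0,\Gamma]$. Consider all solutions of all such equations whose vector of initial values at $0$ has length one. They form a compact subset of $C^1[0,L]$. None of them vanishes identically on $I$, so their suprema over $I$ are bounded away from zero. By homogeneity $\|F'\|\le C\sup_I|F|$. This argument is valid for any value of $\kappa$.

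Next let one hazard equal $\theta$, and call the other $\lambda_1$, with measure $\mu_1$. The second difference of $F$ at $x_0$ with step $\tau=|I|/2$ gives
$$
\tau^2\int\gamma\,\mu_1(d\gamma)\le\int\frac{e^{\gamma x_0}(e^{\gamma\tau}-1)^2}{\gamma}\,\mu_1(d\gamma)\le4\delta .
$$
Hence $0\le\lambda_1'\le C\delta$ on $[0,L]$. By the mean value theorem, $|\lambda_1-\theta|\le2\delta/|I|$ at some point of $I$. This proves (8).

In all cases $F$ is entire, and $|F|\le C$ on the disc $|\zeta|\le L+2$. Apply the two-constants theorem (Ransford, 1995, Theorem 4.3.7) to the open disc with $I$ removed. It gives $|F(\zeta)|\le\delta^{\omega(\zeta)}C^{1-\omega(\zeta)}$, where $\omega(\zeta)$ is the harmonic measure of $I$. On the circle $|\zeta|=L+1$ this measure has a positive minimum $\omega$. Cauchy's formula for $F'$ now gives (9).

It remains to bound $c$.

**Step 3: A positive representation.** For $j\ge1$, let $Y_j$ be $ja$ plus the sum of the points of a Poisson process on $]0,\Gamma]$ with intensity measure $j\gamma^{-1}\mu(d\gamma)$. Since
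$$
\Lambda(x)=ax+\int\frac{e^{\gamma x}-1}{\gamma}\,\mu(d\gamma),
$$
Campbell's theorem (Kingman, 1993, Section 3.2) gives
$$
e^{j\Lambda(x)}=Ee^{xY_j}.
$$
Always $Y_j\ge j\varepsilon$. If $\lambda\equiv\theta$, then $Y_j=j\theta$. If $\lambda$ is not constant, then $\mu\neq0$ and $Y_j$ is unbounded.

Let $Q(y)=\sum_{i=0}^pQ_iy^i$ be a real polynomial of degree $p$ that is divisible by $(y-1)^2$. Put
$$
\tau:=|I|/p,\qquad q(t):=e^{tx_0}Q(e^{t\tau}),\qquad \mathcal L\varphi:=\sum_{i=0}^pQ_i\,\varphi(x_0+i\tau).
$$
The functional $\mathcal L$ annihilates affine functions and maps $x\mapsto e^{tx}$ to $q(t)$. Applying it to (6) yields
$$
\sum_{j\ge1}\frac{c^j}{j}\,Eq(Y_j)\ \le\ \int\frac{q(\gamma)}\gamma\,\bar\mu(d\gamma)-\int\frac{q(\gamma)}\gamma\,\mu(d\gamma)+Cd\sum_i|Q_i|. \tag{10}
$$
Each part of the lemma follows from a choice of $Q$.

**Step 4: Parts (i) and (iii).** Let $k<\infty$. Choose $\bar\gamma_1,\dots,\bar\gamma_k\in[0,\Gamma]$ that include the support of $\bar\mu$, and take
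$$
Q(y):=(y-1)^2\prod_{i=1}^k(y-e^{\bar\gamma_i\tau})^2,\qquad p=2k+2 .
$$
Then $q\ge0$. The first integral in (10) vanishes and the second is non-negative. As $c\le1$, for every $r\ge1$,
$$
\frac{c^r}{r}\,\Phi_r\le Cd,\qquad\text{where }\ \Phi_r:=\sum_{j=1}^rEq(Y_j)=\sum_{j=1}^r\mathcal Le^{j\Lambda}. \tag{11}
$$

The last expression shows that $\Phi_r$ is continuous in $(\lambda,\bar\gamma_1,\dots,\bar\gamma_k)$ on the compact set $\mathcal H_k\times[0,\Gamma]^k$. The function $q$ has at most $k$ positive zeros, and none exceeds $\Gamma$. This has two consequences.

- If $\lambda$ is not constant, then $P\{Y_1>\Gamma\}>0$, so that $\Phi_1>0$.
- If $\lambda\equiv\theta$, consider the points $\theta,2\theta,\dots,r(\theta)\theta$. Either there are $k+1$ of them, or the last exceeds $\Gamma$. They cannot all be zeros of $q$, so that $\Phi_{r(\theta)}>0$.

Since $r(\theta)\le r(\varepsilon)$, the function $\Phi_{r(\varepsilon)}$ is positive on the whole compact set and has a positive minimum. So (11) gives $c\le Cd^{1/r(\varepsilon)}$. With (7) and (8), this proves (i).

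For (iii), choose a closed ball $\mathcal B$ in $\mathcal H_k$ around $\lambda_0$ that contains no constant. If one of the two hazards is $\lambda_0$ and $d$ is small enough, then both lie in $\mathcal B$, by (i). On $\mathcal B\times[0,\Gamma]^k$ the function $\Phi_1$ has a positive minimum. Hence $c\le Cd$, and (7) and (8) apply. For larger $d$ the claim holds because $\mathcal H_k$ is bounded.

**Step 5: Part (ii).** After the ordering in Step 1, the constant $\theta$ may be either of the two hazards.

Suppose $\bar\lambda\equiv\theta$, and take $Q(y)=(y-1)^2$. Then $\bar\mu=0$, and $q$ is non-negative and increasing on $[0,\infty[$. So (10) gives $c\,q(\varepsilon)\le Cd$.

Suppose $\lambda\equiv\theta$, and let $j_*:=\lfloor\Gamma/\theta\rfloor$. If $k<\infty$, then $\Phi_{r(\theta)}$ has a positive minimum over $(\bar\gamma_1,\dots,\bar\gamma_k)$, and (11) gives $c^{r(\theta)}\le Cd$. If $k=\infty$, then $r(\theta)=j_*+1$, and we take
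$$
Q(y):=(y-1)^2\,(y-e^{\Gamma\tau})\prod_{j=1}^{j_*}(y-e^{j\theta\tau})^2,\qquad p=2j_*+3 .
$$
Now $q\le0$ on $[0,\Gamma]$ and $\mu=0$, so the right side of (10) is at most $Cd$. On the left, $q(j\theta)$ is zero for $j\le j_*$ and positive for $j>j_*$. Again $c^{r(\theta)}\le Cd$.

In each case (7) and (8) complete the proof of (ii).

**Step 6: Part (iv).** Let $\mathrm{Ch}_{p-2}$ be the Chebyshev polynomial of the first kind of degree $p-2\ge1$. It is bounded by one in absolute value on $[-1,1]$, and $\mathrm{Ch}_{p-2}(u)\ge u^{p-2}$ for $u\ge1$. Take
$$
Q(y):=(y-1)^2\,\mathrm{Ch}_{p-2}\Big(\frac{2(y-1)}{e^{\Gamma\tau}-1}-1\Big).
$$
This choice has the following properties, with $C$ independent of $p$.

- For $0\le t\le\Gamma$ we have $|q(t)|\le Ct^2\tau^2$. Both integrals in (10) are therefore at most $C\tau^2$ in absolute value.
- For $t\ge\Gamma$ we have $q(t)\ge0$. Hence $Eq(Y_j)\ge-C\tau^2$ for all $j$.
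- For $t\ge2\Gamma$ the argument of $\mathrm{Ch}_{p-2}$ is at least 3, so that $q(t)\ge(2\Gamma\tau)^23^{p-2}$.
- Splitting $\mathrm{Ch}_{p-2}$ into linear factors shows that $\sum_i|Q_i|\le(Cp)^p$.

Put $j_0:=\lceil2\Gamma/\varepsilon\rceil$, so that $Y_{j_0}\ge2\Gamma$. By Step 1, $\sum_jc^j/j\le C$. Dividing (10) by $\tau^2$ therefore gives
$$
c^{j_0}3^p\le C+(Cp)^pd .
$$
Choose $p:=\lfloor\log(1/d)/(2\log\log(1/d))\rfloor$. For small $d$ we have $Cp\le\log(1/d)$, and so $(Cp)^p\le d^{-1/2}$. Hence $c\le C3^{-p/j_0}$. Now (7) and (9) prove (iv). ∎

## Appendix B: Proof of Lemma 3(ii)

We start from a hazard with many small Gompertz terms. This leaves room to change their weights in either direction. Throughout, $p$ is sufficiently large. Put
$$
y:=e^{\Gamma x/p},\qquad b:=4^{-p},\qquad\lambda(x):=1+b\sum_{i=1}^py^i .
$$
As a function of $y$,
$$
\Lambda=\frac p\Gamma\log y+\frac{bp}{\Gamma}\sum_{i=1}^p\frac{y^i-1}{i}.
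$$
On the complex disc $|y-1|\le1/2$ we have $|\lambda|\le2$ and $|\Lambda|\le p/\Gamma+1$. Hence $|ce^\Lambda|\le e^{1-4p}\le1/2$. With $\lambda_c$ from (1), the function
$$
\lambda_c-\lambda=\frac{\lambda\,ce^{\Lambda}}{1-ce^{\Lambda}}
$$
is thus holomorphic in $y$ near this disc. On the disc it is bounded by $B:=4e^{1-4p}$.

By Cauchy's estimate, its $j$-th Taylor coefficient at $y=1$, which is real, has absolute value at most $2^jB$. Write its Taylor polynomial of degree $p$ as $\sum_{i=0}^pb_iy^i$. Expanding the powers $(y-1)^j$ gives
$$
\sum_{i=0}^p|b_i|\le B\sum_{j=0}^p4^j\le2B\,4^p\le b,
$$
where the last inequality holds because $e^4>16$.

Define $\bar\lambda:=\lambda+\sum_{i=0}^pb_iy^i$. Its Gompertz terms have ageing rates $i\Gamma/p\le\Gamma$ and weights in $[0,2b]$. Its constant term and its value at zero both tend to one. Since $\varepsilon<1$, both $\lambda$ and $\bar\lambda$ belong to $\mathcal H_\infty$.

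For $x\in[0,L]$ we have $|y-1|\le2\Gamma L/p$, and so
$$
\|\bar\lambda-\lambda_c\|\le B\sum_{j>p}(4\Gamma L/p)^j\le(C/p)^p .
$$
On $[0,L]$, the hazard $\lambda_c$ has the density $f/(1-c)$. Also $\log f=\log\lambda-\Lambda$ is Lipschitz in the hazard, for hazards of at least $\varepsilon$. Therefore
$$
\|h+\log(1-c)\|\le(C/p)^p,
$$
which bounds $\Delta$. Finally, $\lambda_c-\lambda\ge c$ on $[0,L]$ and $(C/p)^p=o(c)$, so (3) holds. ∎

## Appendix C: Proof of Theorem 3

For $x\le x_1$, the probability that a latent unit is observed with a duration of at most $x$ is
$$
V_\lambda(x)=\frac1G\int_0^xuf(u)\,du=\frac1G\Big\{\int_0^xS(u)\,du-xS(x)\Big\}.
$$
With $n$ known, $n^{-1}\#\{i:X_i\le x\}$ estimates $V_\lambda(x)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its expected uniform error is at most $Cn^{-1/2}$. A minimum distance estimator therefore has the claimed risk, once we show that
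$$
\|\bar\lambda-\lambda\|\le C\xi,\qquad\text{where }\ \xi:=G\sup_{[0,x_1]}|V_{\bar\lambda}-V_\lambda| .
$$

Let $W:=\bar S-S$ and $w(x):=x^{-1}\int_0^xW$. On $]0,x_1]$ we have $|w-W|\le\xi/x$, and hence $|w'|=|W-w|/x\le\xi/x^2$. Moreover $|W(u)|\le u\|\bar\lambda-\lambda\|$. For $0<v<x_0$ and $x\in I$ it follows that
$$
|W(x)|\le|w(v)|+\frac\xi v+\frac\xi x\le v\|\bar\lambda-\lambda\|+\frac{2\xi}v .
$$
The first argument of Step 2 in Appendix A, with $\kappa=0$, gives
$$
\|\bar\lambda-\lambda\|\le C\sup_I|\bar\Lambda-\Lambda|\le C\sup_I|W|.
$$
Choose $v$ with $Cv\le1/2$ and rearrange. ∎
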